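\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Greedy Optimality for Age of Information in a Symmetric Relay Network with a Reliable Second Hop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay serves $K$ equally weighted sensor--destination pairs, sampling at most $S$ sensors and updating at most $U$ destinations per slot. All ages start at one. For error-free links and $S=U$, Song, Gunduz and Choi showed that a greedy policy minimizes the sum age of information (AoI) in every slot. We prove this theorem, for all $S\le U$, from one invariant and one scalar recursion. The minimum sum AoI and the characterization of optimal policies follow directly. The argument extends to independent sampling errors of a common probability, provided that updates are error-free. Optimality has also been claimed when updates can fail. We show that this claim is false: three pairs and six slots give a counterexample for every update error probability in $(0,1)$.
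\end{abstract}

\begin{IEEEkeywords}
Age of information, relay networks, scheduling policy, greedy policy.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A monitor in an Internet-of-things (IoT) network acts on the latest measurement it has received. Age of information (AoI), the time since that measurement was taken, quantifies how stale its view is \cite{Kaul}. When many sensors reach their monitors through one relay, freshness depends on two linked decisions: which sensors the relay samples, and which stored samples it forwards.

Song, Gunduz and Choi \cite{Song} studied the greedy policy, which samples the sensors whose data are oldest at the relay and updates the destinations that lag furthest behind the relay. Their main theorem states that this policy is optimal when the weights are equal, the two hops have equal capacities, and the links are error-free \cite[Thm.~2]{Song}. The proof passes through two lemmas, three propositions and a characterization of all optimal policies. It includes a case-by-case computation of the age reduction that the greedy policy achieves on each hop. A further theorem asserts optimality when both hops are subject to errors \cite[Thm.~4]{Song}.

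Our aim is a direct proof. If the second hop is reliable and at least as wide as the first, the greedy policy forwards every sample one slot after taking it. Only the ages at the relay then matter, and they are handled by counting how many exceed a given level. Throughout, the weights are equal and all ages start at one, as in the analysis of \cite{Song}. The sampling and updating capacities are denoted by $S$ and $U$. The contributions are the following.
\begin{itemize}
\item For error-free links and $S\le U$, one short argument proves greedy optimality in every slot, under any tie-breaking rule, and gives the minimum sum AoI (Theorem~\ref{thm:main}). The necessary and sufficient condition of \cite{Song} becomes a consequence (Theorem~\ref{thm:cond}).
\item For $S\le U$ and error-free updates, the same argument proves optimality under independent sampling errors of any common probability $p<1$ (Theorem~\ref{thm:error}).
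\item We do not prove \cite[Thm.~4]{Song} as stated, because it is false. For every $p<1$ and every update error probability $q\in(0,1)$, the greedy policy is suboptimal with three pairs, $S=U=1$ and a horizon of six slots (Proposition~\ref{prop:six}). With $K$ pairs, $S=U=1$, $p=0$, $q>0$ and $K(1-2q)>3$, it is also suboptimal in the long run (Proposition~\ref{prop:long}).
\end{itemize}

\subsection{Related Work}
On a single symmetric hop, serving the oldest flows first is known to be optimal. Kadota \emph{et al.} \cite{Kadota} proved this for a broadcast channel by coupling transmission outcomes, and computed the error-free steady-state sum AoI. Sun \emph{et al.} \cite{SunUysal} used an induction on sorted age vectors, a method recently used again in \cite{Wang}. Sun and Kompella \cite{SunKompella} treated several servers with independent errors. Thus our optimality statements about the ages \emph{at the relay} are not new, although we prove them in full. Our coupling follows the idea of these works. Comparing level counts is equivalent to comparing sorted vectors, but it makes the inductive step a single scalar inequality for any number of channels.

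For two hops, the closest work is \cite{Song}, and our ingredients have counterparts there. The inequality in our Lemma~\ref{lem:forward} is their Lemma~1. Their Proposition~2 counts recently sampled sensors by expanding the ages into products of indicators. The observation that the error-free greedy policy forwards the previous slot's samples occurs inside the proof of their Proposition~3. The simplification here is to make that observation the entire treatment of the second hop, and to replace the expansion by a recursion. No age reductions or explicit greedy trajectories are then needed to prove optimality. Scheduling by the largest age difference was proposed in \cite{Beytur}. The two-hop greedy rule was studied for aerial relays in \cite{Choudhury}, through the one-slot reduction on each hop. Relaying with random arrivals and a resource constraint was considered in \cite{Zakeri}, which also quotes the error-prone claim of \cite{Song}. We are not aware of an earlier counterexample to that claim.

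Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the optimization problem. Section~\ref{sec:analysis} contains the proofs, Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We use the model of \cite{Song}. There are $K$ sensors, one relay and $K$ destinations, and destination $k$ monitors sensor $k$. The relay stores the latest sample received from each sensor. In slot $t=1,2,\dots$, it samples a set $\mathcal S(t)$ of at most $S$ sensors and updates a set $\mathcal U(t)$ of at most $U$ destinations, where $1\le S,U<K$. A sampling transmission fails with probability $p\in[0,1)$, and an update fails with probability $q\in[0,1)$. Failures are independent across links and slots and are not known in advance.

Let $g_k(t)$ and $h_k(t)$ be the AoI of process $k$ at the relay and at its destination. Initially $g_k(1)=h_k(1)=1$, and
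\begin{align}
g_k(t+1)&=\begin{cases}1 & \text{if $k\in\mathcal S(t)$ succeeds},\\ g_k(t)+1&\text{otherwise},\end{cases}\label{eq:g}\\
h_k(t+1)&=\begin{cases}g_k(t)+1 & \text{if $k\in\mathcal U(t)$ succeeds},\\ h_k(t)+1&\text{otherwise}.\end{cases}\label{eq:h}
\end{align}
In particular, all ages in slot $t$ lie in $\{1,\dots,t\}$. We call $h_k(t)-g_k(t)$ the \emph{gap} of process $k$. The \emph{timestamp} of a sample is the slot in which it was taken, and the initial data have timestamp $0$. We write $x^+=\max\{x,0\}$.

\section{Problem Formulation}\label{sec:problem}
\begin{definition}
A scheduling policy $\pi$ chooses $\mathcal S(t)$ and $\mathcal U(t)$, subject to $|\mathcal S(t)|\le S$ and $|\mathcal U(t)|\le U$, from the history up to the start of slot $t$. It may randomize.
\end{definition}

This class contains the policies of \cite{Song}, which are functions of the current ages. A superscript indicates the policy when needed. For a horizon $T$, the objective is to minimize
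\begin{align}
V^\pi(T)=\frac1{TK}\sum_{t=1}^T\mathbb E\left[\sum_{k=1}^K h_k^\pi(t)\right].
\end{align}

\begin{definition}
The greedy policy $G$ samples $S$ sensors with the largest relay ages $g_k(t)$ and updates $U$ destinations with the largest gaps. Ties are broken arbitrarily.
\end{definition}

\section{Optimal Policy for Minimizing Average Sum AoI}\label{sec:analysis}

\subsection{The error-free symmetric network}
The first step removes the second hop from the problem. It holds for every $p$.

\begin{lemma}\label{lem:forward}
Under every policy, for all $k$ and $t$,
\begin{align}
h_k(t+1)\ge g_k(t)+1.\label{eq:forward}
\end{align}
If $q=0$ and $S\le U$, then $G$ attains equality for all $k$ and $t$.
\end{lemma}
\begin{IEEEproof}
If $h_k(t)\ge g_k(t)$, as is the case at $t=1$, then \eqref{eq:g} and \eqref{eq:h} give $h_k(t+1)\ge g_k(t)+1\ge g_k(t+1)$. By induction, all gaps are nonnegative and \eqref{eq:forward} holds.

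Now let $q=0$ and $S\le U$. Suppose that at most $U$ gaps are nonzero in slot $t$, as is the case at $t=1$. Then $G$ updates all of them, so $h_k(t+1)=g_k(t)+1$ for every $k$. This equals $g_k(t+1)$ unless $k\in\mathcal S(t)$. Hence at most $S\le U$ gaps are nonzero in slot $t+1$, and the induction continues.
\end{IEEEproof}

For $t\ge0$, put $m=\min\{t,\lceil K/S\rceil\}$ and
\begin{align}
F(t)=\sum_{j=0}^{t-1}(K-jS)^+=mK-\frac{m(m-1)S}{2}.\label{eq:F}
\end{align}

\begin{theorem}[Greedy optimality and minimum sum AoI]\label{thm:main}
Let $p=q=0$ and $S\le U$. Under every policy, for all $t\ge1$,
\begin{align}
\sum_{k=1}^K g_k(t)\ge F(t),\qquad \sum_{k=1}^K h_k(t)\ge K+F(t-1),\label{eq:main}
\end{align}
and $G$ attains both bounds. In particular, $G$ minimizes $V^\pi(T)$ for every $T$.
\end{theorem}
\begin{IEEEproof}
For $j\ge0$, let $N_j(t)=|\{k:g_k(t)>j\}|$. We have $g_k(t+1)>j+1$ exactly when $g_k(t)>j$ and $k\notin\mathcal S(t)$. Therefore
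\begin{align}
N_{j+1}(t+1)\ge\bigl(N_j(t)-S\bigr)^+.\label{eq:rec}
\end{align}
Equality holds under $G$, which selects sensors of age greater than $j$ before any others. Iterating \eqref{eq:rec} from $N_0(t-j)=K$ gives $N_j(t)\ge(K-jS)^+$ for $0\le j<t$, with equality under $G$. Since $\sum_k g_k(t)=\sum_{j=0}^{t-1}N_j(t)$, the assertion about the relay follows. The assertion about the destinations is the initial condition for $t=1$, and follows from Lemma~\ref{lem:forward} for $t\ge2$.
\end{IEEEproof}

This completes the proof of the main theorem \cite[Thm.~2]{Song}, which is the case $S=U$. In that case the two minima in \eqref{eq:main} agree with the expressions in \cite[Thm.~3]{Song} for $t\ge\lceil K/S\rceil$ and $t\ge\lceil K/S\rceil+1$, respectively. In earlier slots those expressions need the truncation $m\le t$ made in \eqref{eq:F}.

The characterization in \cite[Thm.~1]{Song} now follows. It is phrased in terms of the accumulated reductions
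\begin{align*}
A(t)&=\sum_{\tau=1}^{t}\sum_{k\in\mathcal S(\tau)}g_k(\tau),\\
B(t)&=\sum_{\tau=1}^{t}\sum_{k\in\mathcal U(\tau)}\bigl(h_k(\tau)-g_k(\tau)\bigr),
\end{align*}
both of which are zero for $t\le0$.

\begin{theorem}[Necessary and sufficient condition]\label{thm:cond}
Let $p=q=0$ and $S\le U$. A policy minimizes $V^\pi(T)$ if and only if it maximizes $\sum_{t=1}^T A(t-2)$ and satisfies $B(t)=A(t-1)$ for $1\le t<T$. For a randomized policy, both conditions are to hold almost surely.
\end{theorem}
\begin{IEEEproof}
Summing \eqref{eq:g} and \eqref{eq:h} gives $\sum_k g_k(t)=tK-A(t-1)$ and $\sum_k h_k(t)=tK-B(t-1)$. Hence
\begin{align*}
\sum_{t=1}^T\sum_{k=1}^K h_k(t)={}&\sum_{t=1}^T\bigl(tK-A(t-2)\bigr)\\
&+\sum_{t=1}^{T-1}\bigl(A(t-1)-B(t)\bigr).
\end{align*}
By Theorem~\ref{thm:main}, $G$ minimizes the first sum on the right. The $t$-th term of the second sum equals $\sum_k(h_k(t+1)-g_k(t)-1)$. By Lemma~\ref{lem:forward}, it is nonnegative and vanishes under $G$. Thus a policy is optimal exactly when it minimizes the first sum and makes every term of the second vanish.
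\end{IEEEproof}

The range $t<T$ is not written out in \cite{Song}. It is the relevant one, since decisions from slot $T$ onward do not affect $V^\pi(T)$.

\subsection{The error-prone symmetric network}
Sampling errors only replace the map $n\mapsto(n-S)^+$ in \eqref{eq:rec} by a random nondecreasing map.

\begin{theorem}[Greedy optimality with sampling errors]\label{thm:error}
Let $p\in[0,1)$, $q=0$ and $S\le U$. Then $G$ minimizes $\mathbb E\sum_k g_k(t)$ and $\mathbb E\sum_k h_k(t)$ for every $t$, and hence minimizes $V^\pi(T)$ for every $T$.
\end{theorem}
\begin{IEEEproof}
Take independent variables $\xi_i(t)\in\{0,1\}$, for $1\le i\le S$ and $t\ge1$, each with mean $1-p$. Under any policy, list $\mathcal S(t)$ by decreasing relay age, breaking ties by index, and let the $i$-th transmission succeed exactly when $\xi_i(t)=1$. The list is independent of the variables of slot $t$, so each policy retains its distribution. Define
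\begin{align*}
\varphi_t(n)=n-\sum_{i=1}^{\min\{n,S\}}\xi_i(t).
\end{align*}
This map is nondecreasing, since its increments are $0$ or $1$.

The sampled sensors of age greater than $j$ form an initial segment of the list. Its length is at most $\min\{N_j(t),S\}$, with equality under $G$. Therefore
\begin{align*}
N_{j+1}(t+1)\ge\varphi_t\bigl(N_j(t)\bigr),
\end{align*}
with equality under $G$. The values $N_0(t)$ and $N_j(1)$ do not depend on the policy. Induction on $t$ thus gives $N_j^G(t)\le N_j^\pi(t)$ for all $j$ and $t$. Summing over $j$ gives $\sum_k g_k^G(t)\le\sum_k g_k^\pi(t)$, and Lemma~\ref{lem:forward} transfers this inequality to the destinations. Taking expectations finishes the proof.
\end{IEEEproof}

In \cite[Thm.~4]{Song}, $G$ is asserted to minimize $V^\pi(T)$ for all $p,q\in[0,1)$. The argument discards the failed transmissions and appeals to the error-free case. However, a failed update leaves a sample waiting at the relay while sampling continues. The sensor that is oldest at the relay may then no longer be the best one to sample.

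\begin{proposition}\label{prop:six}
Let $K=3$, $S=U=1$, $p\in[0,1)$ and $q\in(0,1)$. For every tie-breaking rule of $G$, there is a policy $\pi$ with
\begin{align*}
V^G(6)-V^\pi(6)\ge\frac{(1-p)^4\,q\,(1-q)^2}{18}>0.
\end{align*}
If $G$ is a function of the current ages, so is $\pi$.
\end{proposition}
\begin{IEEEproof}
Suppose that under $G$ the first three samples succeed, the update in slot $2$ succeeds, and the update in slot $3$ fails. This has probability $(1-p)^3q(1-q)$. With the sensors labelled in the order of sampling, the evolution is as follows. The update in slot $1$ has no effect.
\begin{center}
\begin{tabular}{c|c|c|c|l}
$t$ & $\mathbf g(t)$ & $\mathbf h(t)$ & sample & update\\ \hline
1 & $(1,1,1)$ & $(1,1,1)$ & 1 & any\\
2 & $(1,2,2)$ & $(2,2,2)$ & 2 & 1, succeeds\\
3 & $(2,1,3)$ & $(2,3,3)$ & 3 & 2, fails\\
4 & $(3,2,1)$ & $(3,4,4)$ & 1 & 3
\end{tabular}
\end{center}
Let $\pi$ act as $G$, except that in the state of the last row, under any labelling, it samples sensor $2$ instead of sensor $1$. This state cannot occur before slot $4$, and samples taken after slot $4$ do not affect the objective. So only its occurrence in slot $4$ matters.

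Give both policies the same transmission outcomes, and suppose that the state occurs in slot $4$. Both policies have $\mathbf h(5)=(4,5,x)$ with the same $x\in\{2,5\}$. If the sample in slot $4$ fails, their relay ages in slot $5$ also agree, and their costs are equal. If it succeeds, then in slot $5$
\begin{align*}
G:&\quad \mathbf g(5)=(1,3,2),\quad\text{gaps }(3,2,x-2),\\
\pi:&\quad \mathbf g(5)=(4,1,2),\quad\text{gaps }(0,4,x-2).
\end{align*}
The largest gap is $3$ under $G$ and $4$ under $\pi$. If the update in slot $5$ succeeds, $\sum_k h_k(6)$ is smaller by one under $\pi$, and otherwise the two sums are equal. The conditional expected saving is therefore $(1-p)(1-q)$. Multiplying by the probability of the state and dividing by $TK=18$ gives the claim.
\end{IEEEproof}

Theorem~\ref{thm:error} and Proposition~\ref{prop:six} determine the error probabilities for which the claim of \cite{Song} is valid: \emph{for given $p,q\in[0,1)$, the greedy policy is optimal for all $K$, all $S=U<K$ and all $T$ if and only if $q=0$.}

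The loss can also persist as the horizon grows. The better policy below samples each sensor shortly before its destination is served, in the spirit of the just-in-time transmissions of \cite{Arafa}.

\begin{proposition}\label{prop:long}
Let $S=U=1$, $p=0$ and $q\in(0,1)$. For every tie-breaking rule,
\begin{align}
\liminf_{T\to\infty}V^G(T)\ge\frac{K+3}{2}+qK.\label{eq:lower}
\end{align}
There is a policy $\pi$, depending only on the current ages, with
\begin{align}
V^\pi(T)\le\frac{K+3}{2(1-q)}\quad\text{for all }T.\label{eq:upper}
\end{align}
Hence $G$ is suboptimal in the long run if $K(1-2q)>3$.
\end{proposition}
\begin{IEEEproof}
The policy $G$ samples distinct sensors in the first $K$ slots and then repeats that order. Fix $t\ge2K$. The relay ages in slot $t$ are a permutation of $1,\dots,K$. Up to the end of slot $t$, these $K$ stored samples can have been delivered only in slots $t-K+1,\dots,t$. Those slots contain $(1-q)K$ successful updates in expectation, so in expectation at least $qK$ of the samples remain undelivered. For each such process $k$, the destination holds data at least $K$ slots older than the stored sample, so $h_k(t+1)\ge g_k(t)+1+K$. Using \eqref{eq:forward} for the other processes, we obtain
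\begin{align*}
\mathbb E\sum_k h_k^G(t+1)\ge\frac{K(K+3)}2+qK^2,
\end{align*}
which proves \eqref{eq:lower}.

In the initial state, which never recurs, let $\pi$ sample sensor $1$ and update nothing. In every other state, let it rank the processes by decreasing $h_k$, with smaller indices first in ties, update the first process, and sample the second. Let $s_1<s_2<\cdots$ be the slots of its successful updates. Put $s_0=1$, and $s_i=0$ for $i<0$.

By induction, the $i$-th success delivers timestamp $s_{i-1}$. Indeed, the ranking changes only at a success. The destination just served then holds the newest timestamp and moves to the last place. The second process moves to the first place, and its stored sample was taken in the slot of that success. Consequently, if $n$ successes precede slot $t\ge2$, the destination ages are $t-s_{n-i}$ for $i=1,\dots,K$.

Extend the independent sequence of update outcomes to all integer slots up to and including slot $1$. In the extended sequence, the $(i+1)$-th most recent success before $t$ occurs no later than $s_{n-i}$. Its distance from $t$ is a sum of $i+1$ geometric variables, each of mean $1/(1-q)$. Hence
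\begin{align*}
\mathbb E\sum_k h_k^\pi(t)\le\sum_{i=1}^K\frac{i+1}{1-q}=\frac{K(K+3)}{2(1-q)}.
\end{align*}
The bound also holds at $t=1$, which proves \eqref{eq:upper}. Finally, the right side of \eqref{eq:lower} minus that of \eqref{eq:upper} equals $q\bigl(K(1-2q)-3\bigr)/\bigl(2(1-q)\bigr)$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:examples}
First, let $K=5$, $S=U=3$ and $p=q=0$. Theorem~\ref{thm:main} gives the minimum sums $5,7,7,\dots$ at the relay and $5,10,12,12,\dots$ at the destinations. These match the greedy trajectory in \cite[Table~I]{Song}.

Second, the assumption $S\le U$ cannot be dropped, even when $p=q=0$. Let $K=6$, $S=3$ and $U=2$. The policy $G$ samples two complementary triples alternately. Up to relabelling, its gap vectors in slots $2$, $3$ and $4$ are
\begin{align*}
(1,1,1,0,0,0),\quad(0,0,1,2,2,2),\quad(2,2,3,0,0,2).
\end{align*}
Its destination sums in slots $1$ to $5$ are therefore $6,12,16,18,19$. By Theorem~\ref{thm:main}, the greedy policy restricted to two samples per slot achieves $6,12,16,18,18$.

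Third, let $K=20$, $S=U=1$, $p=0$ and $q=0.2$. By Proposition~\ref{prop:long}, the long-run average AoI of $G$ is at least $15.5$, whereas the policy constructed there achieves at most $14.375$.

\section{Conclusion}\label{sec:conclusion}
In the symmetric network with unit initial ages, reliable updates and $S\le U$, greedy optimality rests on two facts. The relay forwards every sample in the next slot, and greedy sampling minimizes the number of relay ages above every level at once. These facts give the error-free results of \cite{Song} and, after a coupling, optimality under sampling errors. When updates can fail, the first fact is lost and the greedy policy can be strictly suboptimal. We leave open the form of an optimal policy in that case.

\end{document}
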